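# When are limit laws for kernel distribution function estimators automatically uniform in bandwidth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite variance kernels on $\mathbb R^d$ for which the central limit theorem for the kernel distribution function estimator along one bandwidth sequence always extends uniformly to all smaller bandwidths. In every dimension the answer depends only on the bivariate marginals of the kernel. For the centered process we need only a moment of some positive order, and we characterize the corresponding pathwise inequality by the harmonic renewal measure of the kernel.

*Keywords and phrases:* Kernel estimation, distribution function, uniform in bandwidth, spread out distribution, harmonic renewal measure.

## 1. Introduction and main results

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common cumulative distribution function [c.d.f.] $F$. Write $F_n$ for the empirical c.d.f., $\widetilde\alpha_n=\sqrt n(F_n-F)$, and $B$ for the weak limit of $\widetilde\alpha_n$ in $\ell^\infty(\mathbb R^d)$. Let $U=(U_1,\dots,U_d)$ have c.d.f. $K$, let $\kappa_h$ be the law of $hU$, and put $\kappa=\kappa_1$. The *kernel distribution function estimator* is

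$$\widehat F_{n,h}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)=F_n*\kappa_h(x).$$

With $\delta$ the unit mass at zero and $A_h=\delta-\kappa_h$, set

$$\beta_F(h)=\|F*A_h\|_\infty=\|\mathbb E\widehat F_{n,h}-F\|_\infty,\qquad D_n(h)=\|\widetilde\alpha_n*A_h\|_\infty .$$

The uniform in bandwidth limit laws of Mason and Swanepoel [10] concern

$$\mu_F(b)=\sup_{0<h\le b}\beta_F(h),\qquad \Delta_n(b)=\sup_{0<h\le b}D_n(h).$$

By their Corollary 1.2 and (1.21), if $F$ is continuous and $b_n\to0$, then

$$\Delta_n(b_n)=o_P(1).\tag{1.1}$$

We ask whether these suprema are ever essentially larger than their values at $h=b$. In particular, if the central limit theorem [CLT] holds at bandwidth $b_n$, must it hold uniformly over all smaller bandwidths, however rough $F$ may be?

Call a random vector *spread out* if some convolution power of its law is not singular with respect to Lebesgue measure on the linear span of its support. The zero vector is spread out, and so is any linear image of a spread out vector. Let $V$ be the span of the support of $U$, let $J=\{j:\mathbb EU_j=0\}$, and write $U_I=(U_j)_{j\in I}$. Consider the condition

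$$(S_k)\qquad U_I\text{ is spread out for every }I\subset J\text{ with }|I|\le k.$$

Condition $(S_0)$ is void.

**Theorem 1.1.** *If $\mathbb E|U|^2<\infty$, the following are equivalent.*

(a) *For some $C$, $\mu_F(b)\le C\beta_F(b)$ for all $F$ and $b>0$.*

(b) *For some $C$, for every sample and every $b>0$,*
$$\sup_{0<h\le b}\|\widehat F_{n,h}-F_n\|_\infty\le C\|\widehat F_{n,b}-F_n\|_\infty .$$

(c) *Whenever $F$ is continuous, $b_n\to0$ and $\sqrt n(\widehat F_{n,b_n}-F)$ converges weakly to $B$,*
$$\sup_{0<h\le b_n}\sqrt n\|\widehat F_{n,h}-F_n\|_\infty=o_P(1).$$

(d) *Condition $(S_2)$ holds.*

Every kernel with a density and finite variance satisfies (d). The following examples separate the conditions $(S_k)$.

* (E1) $d=1$ and $U=\pm\frac12$ with equal probabilities. Then $(S_1)$ fails.
* (E2) $U_1$ is uniform on $[-\frac12,\frac12)$ and $U_2=U_1-\frac12\operatorname{sgn}U_1$. Both marginals are uniform, but $(S_2)$ fails.
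* (E3) $U_1,U_2$ are independent and uniform on $[-\frac12,\frac12)$, and $U_3$ is the point of this interval with $U_1+U_2+U_3\in\mathbb Z$. Then $(S_2)$ holds, although the characteristic function equals one at $(2\pi,2\pi,2\pi)$.

The next result gives the cost of uniformity when (d) fails. For $0\le\beta\le1$ let

$$\omega_1(\beta)=\sqrt\beta,\qquad\omega_2(\beta)=\beta\log(e/\beta),\qquad\omega_3(\beta)=\beta .$$

**Theorem 1.2.** *Let $k\in\{1,2,3\}$. If $\mathbb E|U|^2<\infty$ and $(S_{k-1})$ holds, then for some $C=C(K)$*

$$\mu_F(b)\le C\omega_k(\beta_F(b))\quad\text{for all }F\text{ and }b>0.\tag{1.2}$$

*As $\beta_F(b)\to0$, the orders $\omega_1$ and $\omega_2$ are attained for (E1) and (E2) respectively.*

It matters that all coordinates are undersmoothed by the same factor, even for the Gaussian kernel. For a matrix $M$, define $\kappa_M$, $\widehat F_{n,M}$ and $\beta_F(M)$ using $MU$ in place of $hU$.

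**Theorem 1.3.** *Let $U$ be centered, with finite nonsingular covariance, and satisfy $(S_1)$. Then for all $F$ and $b>0$*

$$\sup_{\|M\|\le b}\beta_F(M)\le C\omega_2(\beta_F(b)).\tag{1.3}$$

*Suppose also that $d\ge2$ and $\mathbb E|U|^3<\infty$, and let $M_0=\operatorname{diag}(\frac12,1,\dots,1)$. Then the order $\omega_2$ is attained at $M=bM_0$. Moreover, there are a continuous $F$ and $b_n\to0$ such that $\sqrt n(\widehat F_{n,b_n}-F)$ converges weakly to $B$, while $\sqrt n\|\widehat F_{n,b_nM_0}-F\|_\infty$ is not bounded in probability.*

For the centered process the natural inequality is

$$\Delta_n(b)\le C\,D_n(b)\quad\text{w.p. 1, for all }F,\ n\text{ and }b.\tag{1.4}$$

Let $H=\sum_{m\ge1}\kappa^{*m}/m$ be the *harmonic renewal measure* of $U$, and $H_h$ that of $hU$. We shall see that $H$ is finite on bounded sets unless $U=0$ a.s. For measures, $\|\cdot\|$ denotes total variation.

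**Theorem 1.4.** *Assume $0<\mathbb E|U|^\varepsilon<\infty$ for some $\varepsilon\in(0,1]$. Then (1.4) holds for some $C$ if and only if*

$$\|H-H_h\|<\infty\quad\text{for every }0<h<1.\tag{1.5}$$

**Corollary 1.5.** *Keep the assumption of Theorem 1.4.*

(i) *If $\mathbb E|U|^2<\infty$, then (1.4) holds for some $C$ if and only if $U$ is spread out and either $\mathbb EU=0$ or $\dim V=1$.*

(ii) *If $d=1$ and (1.4) holds, then suitably scaled uncentered sums of independent copies of $U$ converge in law to a strictly stable law other than $\delta$ (possibly a nonzero constant).*

(iii) *No kernel satisfies (1.4) with $C<2$. The Laplace kernel, with characteristic function $(1+|t|^2)^{-1}$, satisfies it with $C=2$.*

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\widehat\nu(t)=\int e^{it\cdot u}\nu(du)$ and $\psi=1-\widehat\kappa$. The algebra of transforms of finite complex measures is denoted by $\mathcal B$, with norm $\|\widehat\nu\|_{\mathcal B}=\|\nu\|$. The standard facts (F1)–(F3) that we need are recalled in Section 2. In each dimension we fix a smooth radial function $0\le\eta\le1$, equal to one on $\{|t|\le1\}$ and to zero on $\{|t|\ge2\}$.

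### 1.1. Sufficient conditions

In the next two lemmas $U$ is centered and has finite nonsingular covariance. Put $\varphi(t)=\eta(t)-\eta(2t)$ and $\zeta(t)=\eta(t/2)$, so that $\zeta\varphi=\varphi$.

**Lemma 1.6.** *There is an integer $l\ge0$ such that*

$$\|\varphi(2^j\cdot)/\psi\|_{\mathcal B}\le C4^j\quad(j\ge l),\qquad \sup_{0<h\le1}\|\eta(2^l\cdot)\psi(h\cdot)/\psi\|_{\mathcal B}<\infty .$$

*Proof.* Let

$$R(y)=e^{iy}-1-iy+\frac{y^2}2=\frac{(iy)^3}2\int_0^1(1-s)^2e^{isy}\,ds.$$

Exponentials have norm one in $\mathcal B$. The two expressions for $R$ therefore give, with $t$ as the variable,

$$\|\zeta(t)R(t\cdot v)\|_{\mathcal B}\le C\min(|v|^2,|v|^3).$$

We have $\psi(t)=Q(t)-\mathbb ER(t\cdot U)$, where $Q(t)=\mathbb E(t\cdot U)^2/2$. Put $\psi_j=4^j\psi(2^{-j}\cdot)$ and $e_j=\zeta(Q-\psi_j)$. Then

$$\|e_j\|_{\mathcal B}\le C\,\mathbb E\min(|U|^2,2^{-j}|U|^3)\to0.$$

Choose $g\in C_c^\infty$ equal to $1/Q$ on $\{\frac12\le|t|\le2\}$. For large $j$, the functions $\varphi/\psi_j=\varphi g\sum_{m\ge0}(ge_j)^m$ are bounded in $\mathcal B$. Rescaling gives the first assertion.

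The quadratic terms cancel in $h^2R(y)-R(hy)$. Hence, uniformly in $h\le1$,

$$\|\zeta(t)\{h^2R(t\cdot v)-R(ht\cdot v)\}\|_{\mathcal B}\le C\min(|v|,|v|^3).$$

Since $\psi(ht)-h^2\psi(t)=\mathbb E\{h^2R(t\cdot U)-R(ht\cdot U)\}$, we obtain

$$\sum_{j\ge l}\Big\|\varphi(2^j\cdot)\Big(\frac{\psi(h\cdot)}{\psi}-h^2\Big)\Big\|_{\mathcal B}\le C\,\mathbb E\sum_j\min(2^j|U|,2^{-j}|U|^3)\le C\,\mathbb E|U|^2 .$$

Finally, $\sum_{j\ge l}\varphi(2^jt)=\eta(2^lt)$ for $t\ne0$. $\square$

The next lemma uses the monotonicity of $F$. It explains why marginals of dimension three or more play no role in Theorem 1.1.

**Lemma 1.7.** *Let $k\in\{1,2,3\}$, $\beta=\beta_F(1)$, and let $\phi$ be a Schwartz function with $\widehat\phi$ supported in $\{|t|\le2^{-l}\}$. Then $\|\partial^\gamma(F*\phi)\|_\infty\le C_\phi\,\omega_k(\beta)$ for every derivative of order $|\gamma|=k$. In particular, if $d=k$,*

$$\sup_x\mathbb P\{X\in x+[0,1]^k\}\le C\omega_k(\beta).\tag{1.6}$$

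*Proof.* For $N\ge l$ write

$$t^\gamma\widehat\phi=\sum_{l\le j<N}t^\gamma\widehat\phi\,\varphi(2^j\cdot)+t^\gamma\widehat\phi\,\eta(2^N\cdot).$$

We have $\|t^\gamma\zeta(2^jt)\|_{\mathcal B}\le C2^{-jk}$. By Lemma 1.6, the $j$th term is thus $\psi$ times a function of norm at most $C2^{(2-k)j}$. The last term has norm at most $C2^{-kN}$. Therefore

$$\|\partial^\gamma(F*\phi)\|_\infty\le C\beta\sum_{l\le j<N}2^{(2-k)j}+C2^{-kN}.$$

Take the least $N\ge l$ with $4^{-N}\le\beta$, or let $N\to\infty$ if $\beta=0$.

For (1.6), choose $\phi\ge0$ with $\phi(0)>0$ and use $\partial_1\cdots\partial_k(F*\phi)(x)=\mathbb E\phi(x-X)$. $\square$

*Proof of (1.2) and (1.3).* By scaling, take $b=1$ and put $\beta=\beta_F(1)$. Letting the coordinates outside $I$ tend to $+\infty$ shows that the bias of the marginal c.d.f. of $X_I$, with kernel $U_I$, is at most $\beta$. Note that each $\omega_k$ is increasing and concave, with $\omega_k(\beta)\ge\beta$.

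*Step 1: reduction to centered kernels.* Let $j\notin J$ and $\rho(x)=1\{x\ge0\}-\mathbb P\{U_j\le x\}$. Then $\rho$ is integrable, $\widehat\rho(0)=\mathbb EU_j\ne0$, and $|\mathbb E\rho(x-X_{\{j\}})|\le\beta$ for all $x$.

By (F1) there is a Schwartz function $\phi\ge0$ with $\phi(0)>0$ and $\widehat\phi/\widehat\rho\in\mathcal B$. Hence $\mathbb E\phi(x-X_{\{j\}})\le C\beta$, so the $j$th marginal of $F$ gives mass at most $C\beta$ to each unit interval.

Let $U'$ be $U$ with the coordinates outside $J$ replaced by zero. For $h\le1$,

$$|F(x-hU)-F(x-hU')|\le C\beta(1+|U|).$$

The biases for $U$ and $U'$ thus differ by at most $C\beta$ on $(0,1]$. We may therefore assume $\mathbb EU=0$, and also $V\ne\{0\}$.

*Step 2: an ideal.* Let $\mathcal I$ consist of the finite complex measures $\nu$ for which there is a constant $C_\nu$ with

$$\|F*\nu\|_\infty\le C_\nu\,\omega_k(\beta_F(1))\quad\text{for all c.d.f.'s }F.$$

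This is an ideal of the measure algebra $\mathcal M(\mathbb R^d)$, and $A_1\in\mathcal I$.

Suppose that $|I|=k$ and that $U_I$ has nonsingular covariance. Differencing $F$ at $x$, with step $u_j$ in each coordinate $j\in I$, gives a number whose modulus is at most the probability that $X_I$ lies in $\prod_{j\in I}[x_j-|u_j|,x_j+|u_j|]$. Applying (1.6) to this marginal shows that

$$\mathop{\ast}_{j\in I}(\delta-\lambda_j)\in\mathcal I\tag{1.7}$$

whenever each $\lambda_j$ is a compactly supported probability measure on the $j$th axis.

*Step 3: its characters.* Say that a character $\chi$ of $\mathcal M(\mathbb R^d)$ is *trivial on* a subspace $W$ if $\chi(\nu)=\nu(W)$ for all $\nu\in\mathcal M(W)$. We claim that every character vanishing on $\mathcal I$ is trivial on $V$. This rests on two observations.

First, let $\lambda$ be spread out with span $W$, and suppose $\chi(\lambda)=1$. Then $\chi$ is trivial on $W$. Indeed, some power of $\lambda$ is $\rho+\sigma$ with $\rho\in L^1(W)$ and $\|\sigma\|<1$, so $\chi(\rho)\ne0$. By (F3) there is $t\in W$ with $\chi(\nu)=\widehat\nu(t)$ on $\mathcal M(W)$. If $t\neq0$, then $\widehat\lambda(t)=1$ would confine all powers of $\lambda$ to the null set $\{u\in W:t\cdot u\in2\pi\mathbb Z\}$. So $t=0$.

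Second, suppose that $\chi$ is trivial on the $j$th axis. Let $p_j\nu$ be the image of $\nu$ when the $j$th coordinate is set to zero. If $\lambda_L$ is uniform on the segment $[0,L]$ of that axis, then

$$|\chi(\nu)-\chi(p_j\nu)|\le\|(\nu-p_j\nu)*\lambda_L\|\le2\int\min(1,|u_j|/L)\,|\nu|(du).$$

Letting $L\to\infty$ gives $\chi(\nu)=\chi(p_j\nu)$.

Now let $\chi$ vanish on $\mathcal I$, and let $\Gamma$ be the set of axes on which it is not trivial. Each such axis carries a compactly supported probability measure $\lambda_j$ with $\chi(\lambda_j)\ne1$. By (1.7), no $k$ of the variables $U_j$, $j\in\Gamma$, are linearly independent.

Let $p$ set the coordinates outside $\Gamma$ to zero. Then $pU$ is a linear image of some $U_I$ with $|I|\le k-1$, so it is spread out, with span $pV$. By the second observation $\chi(p\kappa)=\chi(\kappa)=1$. By the first, $\chi$ is trivial on $pV$. Hence $\chi(\nu)=\chi(p\nu)=\nu(V)$ for $\nu\in\mathcal M(V)$, as claimed.

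*Step 4: conclusion.* Apply Lemma 1.6 within $V$. Let $\tau,\tau'\in L^1(V)$ have transforms $\eta(2^{l+1}\cdot)$ and $\eta(2^{l+2}\cdot)$ on $V$, so that $\tau*\tau'=\tau'$.

By Step 3, no character annihilates both $\mathcal I$ and $\tau'$. By (F2), $\delta=\iota+\tau'*\nu$ for some $\iota\in\mathcal I$ and some $\nu$. Convolving with $\delta-\tau$ gives $\delta-\tau\in\mathcal I$. Now write

$$F*A_h=F*(\delta-\tau)*A_h+F*\tau*A_h .\tag{1.8}$$

The first term is bounded by $C\omega_k(\beta)$. By Lemma 1.6, $\tau*A_h$ is the convolution of $A_1$ with a measure of norm at most $C$, so the second term is bounded by $C\beta$. This proves (1.2).

For (1.3), take $k=2$ and replace $A_h$ in (1.8) by $\delta-\kappa_M$. Since $\mathbb EMU=0$, Taylor's formula and Lemma 1.7 bound the second term by $C\max_{|\gamma|=2}\|\partial^\gamma(F*\tau)\|_\infty\le C\omega_2(\beta)$. $\square$

### 1.2. Necessary conditions and sharpness

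**Lemma 1.8.** *For a finite signed measure $\lambda$, the inequality*

$$\|g*\lambda\|_\infty\le C\|g*A_1\|_\infty\quad\text{for all real }g\in C_c^\infty\tag{1.9}$$

*holds if and only if $\lambda=A_1*\nu$ for a real measure $\nu$ with $\|\nu\|\le C$. If (1.9) holds with one $C$ for all $\lambda=A_h$, $\frac12\le h\le1$, then $U$ is spread out.*

*Proof.* Under (1.9), the functional $g*A_1\mapsto g*\lambda(0)$ has norm at most $C$. Its Hahn–Banach extension to $C_0(\mathbb R^d)$ has the form $f\mapsto f*\nu(0)$, and this gives $\lambda=A_1*\nu$. The converse is clear.

For the last assertion, assume $r=\dim V\ge1$ and put $\bar\kappa=2\int_{1/2}^1\kappa_h\,dh$. Averaging (1.9) gives $\delta-\bar\kappa=A_1*\nu$. After projecting onto $V$ we may take $\nu\in\mathcal M(V)$.

With positive probability, $r$ independent copies of $U$ form a basis of $V$. Hence $\bar\kappa^{*r}$ has a nonzero absolutely continuous part. It follows that $\delta-\bar\kappa$, and therefore $A_1$, is invertible in $\mathcal M(V)/L^1(V)$.

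If all powers of $\kappa$ were singular, $\sigma_N=N^{-1}\sum_{m=1}^N\kappa^{*m}$ would have quotient norm one. Since $\|A_1*\sigma_N\|\le2/N$, this contradicts invertibility. $\square$

We shall add a test function $g$ to a c.d.f. whose density is large compared with its bias. Let $U$ be centered with finite nonsingular covariance $\Sigma$, and put

$$\mathcal L_M=\tfrac12\sum_{i,j}(M\Sigma M^\top)_{ij}\partial_i\partial_j .$$

Write $\mathcal L$ when $M$ is the identity, and $G^L=G(\cdot/L)$. For $\|M\|\le1$, Taylor's formula gives

$$\big\|L^2(G^L*\kappa_M-G^L)-(\mathcal L_MG)^L\big\|_\infty\le C\,\mathbb E\min\big(\|D^2G\|_\infty|U|^2,\ L^{-1}\|D^3G\|_\infty|U|^3\big).\tag{1.10}$$

Let $\Phi$ denote the standard normal c.d.f. in the dimension at hand.

**Lemma 1.9.** *Let $d=2$, and let $q$ be a quadratic form with $\mathcal Lq=0$ and $\partial_1\partial_2q\ge0$. For some $c>0$ and all $N\ge1$,*

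$$G_N(x)=\Phi(x)+c\,q(x)\sum_{m=1}^N\eta(2^mx)$$

*is a c.d.f. It equals $\Phi+cNq$ on $\{|x|\le2^{-N}\}$, and it satisfies $\|\mathcal LG_N\|_\infty\le C$ and $\|D^3G_N\|_\infty\le C2^N$.*

*Proof.* By homogeneity,

$$\partial_i\partial_j\{q(x)\eta(2^mx)\}=(\partial_i\partial_jq)\,\eta(2^mx)+O(1)\,1\{2^{-m}<|x|<2^{1-m}\}.$$

Third derivatives are $O(2^m)$ and vanish outside the same annulus. The annuli are disjoint, which gives both bounds. Also, $\partial_1\partial_2(G_N-\Phi)\ge-cC$, and $G_N-\Phi$ vanishes outside the unit ball. So $G_N$ has a nonnegative density if $c$ is small. $\square$

Two forms will be used:

$$q_1=x_1x_2-\frac{\Sigma_{12}}{\Sigma_{11}}x_1^2,\qquad q_2=\frac{x_1^2}{\Sigma_{11}}-\frac{x_2^2}{\Sigma_{22}}.$$

With $q_1$, the density of $G_N$ is at least $cN$ on $\{|x|\le2^{-N}\}$.

It suffices to construct examples for a marginal $U_I$. Indeed, at any diagonal bandwidth, the bias of $F_0(x_I)\prod_{j\notin I}\Phi(x_j/T)$ tends to that of $F_0$ as $T\to\infty$.

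**Lemma 1.10.** *Suppose there are continuous c.d.f.'s $F^{(m)}$ and matrices $\|M_m\|\le1$ such that $a_m:=\beta_{F^{(m)}}(M_m)>0$ and $\beta_{F^{(m)}}(1)\le m^{-2}a_m$. Then there are a continuous $F$, constants $b_n\to0$ and integers $n_m\uparrow\infty$ such that $\sqrt n(\widehat F_{n,b_n}-F)$ converges weakly to $B$, while*

$$\sqrt{n_m}\,\|\widehat F_{n_m,b_{n_m}M_m}-F\|_\infty\to\infty\quad\text{in probability.}$$

*Proof.* Choose positive weights $p_m$ with sum one and $\sum_{i>m}p_i\le m^{-2}w_m$, where $w_m=p_ma_m$. Put $F=\sum_mp_mF^{(m)}(\cdot/c_m)$.

By uniform continuity, we can choose $c_m\downarrow0$ recursively so that the first $m-1$ terms contribute at most $m^{-2}w_m$ to the bias at all bandwidths of norm at most $c_m$. Then

$$\beta_F(c_m)\le3m^{-2}w_m,\qquad\beta_F(c_mM_m)\ge(1-2m^{-2})w_m.$$

Set $n_m=\lceil m^2/w_m^2\rceil$ and $b_{n_m}=c_m$. For other $n$, choose $b_n\le1/n$ with $\beta_F(b_n)\le1/n$. Then $\sqrt n\beta_F(b_n)\to0$, and (1.1) gives the CLT. The divergence follows from $\sqrt n\|\widehat F_{n,M}-F\|_\infty\ge\sqrt n\beta_F(M)-\|\widetilde\alpha_n\|_\infty$. $\square$

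*Proof of Theorem 1.1.* Statement (b) is (a) for empirical c.d.f.'s. Every c.d.f. is a uniform limit of these, so (a) and (b) are equivalent. By (1.2), (d) implies (a).

Assume (a) and the hypothesis of (c). By (1.1),

$$\sqrt n(\widehat F_{n,b_n}-F)=\widetilde\alpha_n+r_n+o_P(1),\qquad r_n=-\sqrt n\,F*A_{b_n}.$$

Weak convergence to a tight limit is uniform over functionals with bounded Lipschitz norm at most one [15, Section 1.12]. Thus, for any points $x_n$,

$$\mathbb E\arctan(B(x_n)+r_n(x_n))-\mathbb E\arctan B(x_n)\to0.$$

Since $B(x_n)$ is centered normal with variance at most $\frac14$, this forces $r_n(x_n)\to0$. Hence $\sqrt n\beta_F(b_n)\to0$. The supremum in (c) is at most $\Delta_n(b_n)+\sqrt n\mu_F(b_n)$, so (c) follows.

It remains to show that (c) fails when (d) does. Choose a minimal $I\subset J$ for which $U_I$ is not spread out. Then $|I|\le2$, and minimality makes the covariance of $U_I$ nonsingular. We may assume $d=|I|$.

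Fix $\epsilon>0$. Lemma 1.8 gives $g\in C_c^\infty$ and $h\in[\frac12,1]$ with

$$\|g*A_h\|_\infty=1,\qquad\|g*A_1\|_\infty\le\epsilon.$$

Let $G=\Phi$ if $d=1$, and $G=G_N$ with $q=q_1$ if $d=2$. Let $a$ be the density of $G$ at zero, and put $a_g=\|\partial_1\cdots\partial_dg\|_\infty$. For large $L$,

$$F=G^L+\theta g,\qquad\theta=\frac{a}{2a_gL^d},\tag{1.11}$$

is a smooth c.d.f. By (1.10), the upper limit of $\theta^{-1}\mu_{G^L}(1)$ as $L\to\infty$ is zero if $d=1$, and at most $Ca_g/N$ if $d=2$. Choosing $N$ and then $L$ large, we obtain

$$\beta_F(1)\le2\epsilon\theta,\qquad\beta_F(h)\ge(1-\epsilon)\theta.$$

Since $\epsilon$ is arbitrary, Lemma 1.10 with scalar matrices shows that (c) fails. $\square$

*Proof of sharpness in Theorem 1.2.* Let $t_0=4\pi$ in (E1) and $t_0=(4\pi,-4\pi)$ in (E2), so that $t_0\cdot U=\pm2\pi$. For $T\ge1$ put $g(x)=\eta(x/T)\cos(t_0\cdot x)$. Its first and second derivatives are bounded uniformly in $T$, and

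$$\|g*A_1\|_\infty\le CT^{-2},\qquad g*A_{1/2}(0)=2.$$

For (E1), take $F=\Phi^L+c'L^{-1}g$ with $T=L$. For (E2), take $F=G_N^L+c'NL^{-2}g$ with $q=q_1$, $L=4^N$ and $T=2^{N-1}$. These are c.d.f.'s for a small fixed $c'>0$.

By (1.10), $\beta_F(1)\le CL^{-2}$ in both cases. For large $L$, $\beta_F(\frac12)$ is at least $c/L$ in the first case and $cN/L^2$ in the second. $\square$

*Proof of sharpness in Theorem 1.3.* We may take $d=2$. Let $F=G_N^L$ with $q=q_2$ and $L=2^N$. The right side of (1.10) is bounded, and $\mathcal L_{M_0}q_2=-\frac34$. Evaluating at zero for the lower bound, we get

$$\beta_F(1)\le C4^{-N},\qquad\beta_F(M_0)\ge(cN-C)4^{-N}.$$

This gives the order $\omega_2$, and Lemma 1.10 gives the last assertion. $\square$

### 1.3. The centered process

We first show that (1.4) is equivalent, with the same $C$, to the existence of real measures $\nu_h$ such that

$$A_h=A_1*\nu_h,\qquad\|\nu_h\|\le C\qquad(0<h\le1).\tag{1.12}$$

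Dilating (1.12) by $b$ gives (1.4). Conversely, let $\lambda\neq0$ be a finitely supported signed measure with rational masses and total mass zero. Take the law $P$ of $X$ to be uniform on its support. For a small rational $s>0$ and a suitable $n$, the empirical measure equals $P+s\lambda$ with positive probability. So (1.4) gives $\|g*A_h\|_\infty\le C\|g*A_1\|_\infty$ for the distribution function $g$ of $\lambda$. Every real $g\in C_c^\infty$ is a uniform limit of such functions, and Lemma 1.8 gives (1.12).

Projecting (1.12) onto $V$, we may assume in this subsection that $V=\mathbb R^d$.

*Proof of Theorem 1.4.* Let $\operatorname{Log}$ be the principal logarithm.

*Step 1: the transform of $H$.* Choose $u_0>0$ with $p=\mathbb P\{|U|\ge u_0\}>0$. By Jensen's inequality,

$$-\log\operatorname{Re}\psi(t)\le\log(1/p)+\mathbb E\big[-\log(1-\cos t\cdot U)\ \big|\ |U|\ge u_0\big].$$

The integral of $|\log(1-\cos t\cdot u)|$ over a unit ball is bounded uniformly in the ball and in $|u|\ge u_0$. Since $\operatorname{Re}\psi\le2$, the integrals of $|\log\operatorname{Re}\psi|$ over unit balls are bounded too.

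For $\frac12\le s<1$, the measure $\sum_ms^m\kappa^{*m}/m$ has transform $-\operatorname{Log}(1-s\widehat\kappa)$, which is dominated by $C+|\log\operatorname{Re}\psi|$. Letting $s\uparrow1$ shows that $H$ is a tempered measure with transform $-\operatorname{Log}\psi$. Therefore $\|H-H_h\|<\infty$ if and only if

$$\ell_h:=\operatorname{Log}\psi(h\cdot)-\operatorname{Log}\psi$$

agrees almost everywhere with an element of $\mathcal B$.

*Step 2: frequencies away from zero.* Suppose that $U$ is spread out, and that $\theta\in C_c^\infty$ equals one near zero. We claim that

$$(1-\theta)\operatorname{Log}\psi\in\mathcal B,\qquad(1-\theta)/\psi\in\mathcal B.\tag{1.13}$$

By (F3), some power $\kappa^{*N}$ equals $\rho+\sigma$ with $\widehat\rho$ compactly supported and $\|\sigma\|<1$. Outside the support of $\widehat\rho$,

$$-\operatorname{Log}\psi=\sum_{m\ge0}\sum_{j=1}^N\frac{\widehat\kappa^{\,j}\,\widehat\sigma^{\,m}}{mN+j},\qquad\frac1\psi=\sum_{m\ge0}\sum_{j=0}^{N-1}\widehat\kappa^{\,j}\,\widehat\sigma^{\,m}.$$

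Both series converge in $\mathcal B$. Also $\operatorname{Re}\psi(t)>0$ for every $t\ne0$. Now (F1) gives (1.13).

*Step 3: necessity.* Assume (1.12). By Lemma 1.8, $U$ is spread out. The function

$$a(h)=\widehat\nu_h(0)=\lim_{t\to0}\psi(ht)/\psi(t)$$

is real, bounded and multiplicative on $(0,1]$, and $a(h)=a(\sqrt h)^2\ge0$.

The identity $1-z^2=2(1-z)-(1-z)^2$ gives $|\psi(2t)|\le4|\psi(t)|$, so $a(\frac12)\ge\frac14$. For fixed $t\ne0$ we have $0<|\psi(2^{-m}t)|\le C2^{-m\varepsilon}$, so $a(\frac12)\le2^{-\varepsilon}$. Consequently

$$a(h)=h^\alpha\quad\text{for some }0<\alpha\le2.\tag{1.14}$$

Since $|\arg\psi|<\pi/2$ away from zero, $\ell_h=\operatorname{Log}\widehat\nu_h$ there. By (F1), $\ell_h$ agrees near zero with an element of $\mathcal B$. Together with (1.13), this proves (1.5).

*Step 4: sufficiency.* Assume (1.5) and put $v(h)=\|H-H_h\|$ for $h>0$. This function is finite and lower semicontinuous, with $v(1/h)=v(h)$ and $v(hh')\le v(h)+v(h')$. By Steinhaus's theorem it is bounded near one, and hence on $[\frac12,1]$.

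Let $\nu_h$ be the convolution exponential of $H-H_h$. By Step 1, $A_h=A_1*\nu_h$, and clearly $\|\nu_h\|\le e^{v(h)}$. Lemma 1.8 shows that $U$ is spread out.

It remains to bound $\|\nu_h\|$ for small $h$. Put $f=\widehat\nu_{1/2}$. As in Step 3, $|f(0)|\le2^{-\varepsilon}$. By (F1), for large $T$ the function

$$f_1=f(0)+\eta(T\cdot)(f-f(0))$$

has norm at most one. It equals $f$ on $\{|t|\le1/T\}$. With $\theta=\eta(2T\cdot)$,

$$\frac{\psi(2^{-m}t)}{\psi(t)}=\theta(t)\prod_{j=0}^{m-1}f_1(2^{-j}t)+\psi(2^{-m}t)\,\frac{1-\theta(t)}{\psi(t)}.$$

By (1.13), the right side is bounded in $\mathcal B$ uniformly in $m$. Finally, for $h=2^{-m}h'$ with $h'\in[\frac12,1]$, we have $\psi(ht)=\widehat\nu_{h'}(2^{-m}t)\psi(2^{-m}t)$. This proves (1.12). $\square$

*Proof of Corollary 1.5.* (i) By Lemma 1.8, $U$ must be spread out. Suppose that $\mathbb EU\ne0$ and $\dim V\ge2$. As $t\to0$, the ratio $\psi(ht)/\psi(t)$ tends to $h$ along $\mathbb EU$ and to $h^2$ along an orthogonal direction. This contradicts the continuity of $\widehat\nu_h$.

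Conversely, by (1.13) it suffices to bound $\theta\psi(h\cdot)/\psi$ in $\mathcal B$ for some cutoff $\theta$. If $\mathbb EU=0$, use Lemma 1.6. If $d=1$ and $\mathbb EU\ne0$, then $\psi(t)=-it\widehat\rho(t)$ with $\rho=1\{\cdot\ge0\}-K$ and $\widehat\rho(0)\ne0$. The ratio is $h\widehat\rho(ht)/\widehat\rho(t)$, and (F1) applies.

(ii) Let $\vartheta=\arg\psi$. We have

$$\vartheta(t/2)-\vartheta(t)=\int\sin(tx)\,(H-H_{1/2})(dx).$$

Integrate over $[s,1]$ against $dt/t$. Since the sine integral is bounded, dominated convergence shows that $\int_{s/2}^s\vartheta(t)\,dt/t$ converges as $s\downarrow0$. By (1.14), $\vartheta(hs)-\vartheta(s)\to0$ for each $h$, so $\vartheta(0+)$ exists.

For large $n$, choose $s_n\downarrow0$ with $n|\psi(s_n)|=1$. Then $\widehat\kappa(s_nt)^n\to\exp(-e^{i\vartheta(0+)}t^\alpha)$ for $t>0$. Lévy's continuity theorem gives the assertion.

(iii) Conditioning on $U\ne0$ multiplies all $A_h$ by the same constant, so assume $\kappa\{0\}=0$. Since $U$ is spread out, the discrete part $\lambda$ of $\kappa$ has mass less than one. Put $\Pi=\sum_{m\ge0}\lambda^{*m}$. Taking discrete parts in (1.12) gives

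$$\nu_h\{0\}=\Pi\{0\}-\sum_u\lambda\{u\}\,\Pi\{-hu\}.$$

The sum vanishes for all but countably many $h$, and then $\nu_h\{0\}\ge1$. The total mass of $\nu_h$ is $h^\alpha$, so $\|\nu_h\|\ge2-h^\alpha$. Letting $h\to0$ gives $C\ge2$.

For the Laplace kernel, (1.12) holds with $\nu_h=\delta-(1-h^2)\kappa_h$. $\square$

**Remark 1.11.** Let $d=1$ and $\mathbb EU=0$, with no further moment assumption. Then $\mu_{\Phi^L}(1)\le C\,\mathbb E\min(|U|/L,U^2/L^2)=o(1/L)$. Applying (a) to (1.11) and letting $L\to\infty$ shows that (a) is equivalent to (1.12), with the same constant. Theorem 1.4 therefore decides (a) as well in this case.

In particular, the second moment in Theorem 1.1 cannot be replaced by all moments of order less than two. Let $L_m=2^{2^m}$, and consider the normal scale mixture with

$$\psi(t)=c\sum_{m\ge1}m!\,L_m^{-2}\big(1-e^{-L_m^2t^2}\big).$$

It has a density and all those moments. But $\psi(s/L_m)\sim c\,m!\,L_m^{-2}(1-e^{-s^2})$ for each $s>0$. Hence $\psi(t/2)/\psi(t)$ has no limit at zero, and (a) fails.

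### 1.4. An extension to translation invariant classes

Let $\mathcal G$ be a bounded translation invariant class of Borel functions, as in Section 1.2 of [10], and put $\|\lambda\|_{\mathcal G}=\sup_{g\in\mathcal G}|\int g\,d\lambda|$. Then $\|\lambda*\nu\|_{\mathcal G}\le\|\nu\|\,\|\lambda\|_{\mathcal G}$. By (1.12), every kernel satisfying (1.4) also satisfies

$$\sup_{0<h\le b}\|\lambda*A_h\|_{\mathcal G}\le C\|\lambda*A_b\|_{\mathcal G}.$$

Here $\lambda$ may be the law of $X$, the empirical measure, or their difference. The constant does not depend on $\mathcal G$, and no Donsker property is needed.

### 1.5. Comparison with earlier results

Corollary 1.3 of Mason and Swanepoel [10] assumes $\sqrt n\mu_F(b_n)=o(\sqrt{\log\log n})$. For finite variance kernels satisfying $(S_2)$, this need only be checked at the single bandwidth $b_n$. For the same kernels, Theorem 1.1(b) makes any fixed bandwidth bound for $\|\widehat F_{n,b}-F_n\|_\infty$ uniform over $0<h\le b$. An example is the exponential inequality of Giné and Nickl [6].

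Since (b) holds for every sample, $b$ may depend on the data. Hjort and Walker [9] propose the largest bandwidth at which $\widehat F_{n,h}$ stays in a Kolmogorov band around $F_n$, and suggest cross-validating below it. By (b), all smaller bandwidths stay in the band widened by the factor $C$. For the Laplace kernel the factor $2$ suffices.

The closest earlier work is on strong converse inequalities in approximation theory (Ditzian and Ivanov [3]). Ditzian and Prymak [4] give sufficient conditions on $\kappa$ under which

$$\|g*A_h\|_\infty\asymp\inf_f\big(\|g-f\|_\infty+h^2\|\mathcal Lf\|_\infty\big)\tag{1.15}$$

for $g\in C_0(\mathbb R^d)$. The right side increases with $h$, so (a) and (1.4) follow from their theorem for the kernels it covers. An equivalence of this kind cannot give our characterizations, for two reasons.

First, it does not distinguish c.d.f.'s from their differences. For (E3), and for a noncentered Gaussian kernel in the plane, (a) holds while (1.4) fails.

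Second, (1.15) can fail even when Corollary 1.5(i) gives (1.4). Let $U_1,U_2$ be independent and centered, with densities and unit variances. Suppose that $U_2$ is bounded and $\mathbb EU_1^2\log^+|U_1|=\infty$. As in Lemma 1.9, the functions

$$g(x)=(x_1^2-x_2^2)\sum_{m=1}^N\big\{\eta(2^{-m}x/T)-\eta(2^{-m}x)\big\}$$

have uniformly bounded Laplacians. Yet $|g*A_1(0)|\to\infty$ as $T\to\infty$ and then $N\to\infty$, contrary to (1.15).

Several of our tools are classical. The comparison of approximation methods through divisibility of measures goes back to Shapiro [12]. There, and in Boman [1], a supremum over dilations appears on both sides of the inequality. Lemma 1.9 adapts the known failure of elliptic estimates in the supremum norm (de Leeuw and Mirkil [2]). The summation in Lemma 1.6 is in the spirit of Friedman, Katz and Koopmans [5]. Spread out laws and decompositions like (1.13) come from renewal theory (Stone [14]). Harmonic renewal measures on the line are studied by Greenwood, Omey and Teugels [7], Grübel [8] and Stam [13].

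## 2. The measure algebra

We collect here the standard facts used above; see Rudin [11]. For a subspace $W$ of $\mathbb R^d$, the finite complex measures on $W$ form a commutative Banach algebra $\mathcal M(W)$ under convolution, with unit $\delta$. The algebra $\mathcal B$ contains $C_c^\infty$, and its norm is invariant under dilations.

**(F1)** If $f\in\mathcal B$, then $\|\eta(T\cdot)(f-f(0))\|_{\mathcal B}\to0$ as $T\to\infty$. If $\Psi$ is analytic near $f(t_0)$, then $\Psi(f)$ agrees near $t_0$ with an element of $\mathcal B$ (the local Wiener–Lévy theorem). By a partition of unity, a function belongs to $\mathcal B$ if it agrees with elements of $\mathcal B$ near each point and outside some compact set.

**(F2)** A *character* is a nonzero multiplicative linear functional. Every character of $\mathcal M(W)$ has norm one. Every proper ideal, closed or not, is annihilated by some character.

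**(F3)** $L^1(W)$ is a closed ideal of $\mathcal M(W)$, and the quotient norm of a measure is the total variation of its singular part. Functions with compactly supported transforms are dense in $L^1(W)$. A character of $\mathcal M(W)$ that does not vanish identically on $L^1(W)$ has the form $\nu\mapsto\widehat\nu(t)$ for some $t\in W$.
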